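# Branch Dichotomy with Many Branches: When Posterior Covariance Detects OOD Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion denoiser can reconstruct out-of-distribution (OOD) inputs more accurately than in-distribution (ID) inputs. Javid, Shoushtari and González-Prelcic proved that posterior covariance avoids this failure when the ID consists of two equally weighted Gaussian sheets and the OOD lies on their midplane. We extend this dichotomy to any number of sheets, with arbitrary weights and an arbitrary within-sheet law. For an OOD sheet equidistant from the ID sheets, we determine the possible pairs of ID and OOD covariance scores. We prove that a noise-averaged covariance trace is correctly ordered for every such mixture if and only if the averaging measure has a nonincreasing density in the signal-to-noise ratio. For equally weighted sheets at the vertices of a regular simplex, we identify exactly which OOD sheets are correctly ordered at every noise level, and obtain a single reconstruction threshold for the central sheet. With three or more sheets, keeping only the leading eigenvalues can reverse the ordering.

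## 1 Introduction

An OOD score is useful only if larger values indicate unfamiliar inputs. Reconstruction error can violate this requirement, because some OOD inputs are easier to denoise than the training data. Recent detectors therefore also examine the Jacobian of the denoiser, which is proportional to the posterior covariance when the denoiser is Bayes-optimal (Shoushtari et al., 2026; Javid et al., 2026).

Theorem 1 of Javid et al. (2026) supports this choice in a two-sheet model. Reconstruction is inverted at high noise and correctly ordered at low noise. The covariance trace is correctly ordered at all noise levels, as is the top-$K$ spectral mass under a cutoff condition. Their proof works in the single coordinate that separates the two sheets. For more components, they give a covariance decomposition and simulations, but no ordering theorem.

With many sheets there is no single separating coordinate, and we show that the direct extension of their theorem is false. Our approach is to compare the ID and OOD posteriors along the whole noise path. This gives sharp statements for arbitrary mixtures. For equally spaced sheets, a symmetrization argument recovers the ordering at each noise level. Our main contributions are:

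- **Arbitrary mixtures.** We give an optimal criterion for reconstruction inversion, an optimal covariance bound at one noise level, and a characterization of the noise weightings that always work (Theorem 1).
- **Equally spaced sheets.** We prove stochastic dominance of the OOD branch variance at every noise level. With equal weights, we find the exact OOD region where it holds, and a single reconstruction threshold at the center (Theorem 2). The two-sheet theorem is a special case.
- **Spectral truncation.** We show that the top-$K$ guarantee already fails for three sheets (Theorem 2(iii)).

## 2 Background and problem setup

**Diffusion models.** We observe $X_t=\alpha_tX_1+\beta_tX_0$, with $\alpha_t,\beta_t>0$ and independent $X_0\sim\mathcal N(0,I_d)$. We index noise levels by the signal-to-noise ratio $s=\alpha_t^2/\beta_t^2$. All inputs are scored with the ID posterior.

**The many-sheet model.** Let $T\subset\mathbb R^d$ be an $r$-dimensional subspace, and let $W\in T$ have any law with finite second moment. Let $\mu_1,\dots,\mu_L\in T^\perp$ be distinct offsets of common norm $m$, with $L\ge2$. Independently of $W$, let $M=\mu_k$ with probability $\pi_k>0$. For an offset $\nu\in T^\perp$, set
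$$X_1=W+M\quad(\text{ID},\ p),\qquad X_1=W+\nu\quad(\text{OOD},\ q).$$

We call the case $\nu=0$ the *equidistant model*. Every affinely independent family of offsets has this form once its circumcenter is moved to the origin. For two sheets, the sheet through the circumcenter is the midplane.

**Scores.** We write $\Delta_{\rm MSE}$, $\Delta_{\rm tr}$ and $\Delta_K$ for the OOD-minus-ID gaps in three expected scores: the squared reconstruction error, the trace of the posterior covariance, and the sum $\mathcal S_K$ of its $K$ largest eigenvalues. A positive gap is the desired ordering.

The posterior covariance is $C+V$, where $C$ is the posterior covariance of $W$ and $V$ is that of $M$. We call $v=\operatorname{tr}V$ the *branch variance*, and denote its ID and OOD means by $\bar v_p(s)$ and $\bar v_q(s)$. The quantity $\bar v_p$ is also the ID reconstruction error in $T^\perp$.

## 3 Analysis of the many-branch dichotomy

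### 3.1 Arbitrary mixtures: which noise levels to read

The first theorem places no restriction on the number of sheets, their weights, or the angles between their offsets.

**Theorem 1 (General branch dichotomy).** *In the equidistant model, the following hold.*

**(i) Reconstruction.** *If $\bar v_p(s)\ge\frac{\sqrt5-1}{2}m^2$, then $\Delta_{\rm MSE}(s)<0$. The constant cannot be lowered. For all sufficiently large $s$, $\Delta_{\rm MSE}(s)>0$.*

**(ii) Covariance at one noise level.** *For every $s>0$,*
$$\bar v_q>m^2-m\sqrt{m^2-\bar v_p}\ \ge\ \tfrac12\bar v_p .$$
*For each fixed $s$, the closure of the set of pairs $(\bar v_p/m^2,\bar v_q/m^2)$ over all equidistant models is exactly*
$$\{(x,y)\in[0,1]^2:\ y\ge1-\sqrt{1-x}\}.$$

**(iii) Covariance across noise levels.** *Let $w$ be a probability measure on $(0,\infty)$. If $w$ has a nonincreasing density, then*
$$\int\Delta_{\rm tr}(s)\,w(ds)>0$$
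*in every equidistant model. For any other $w$, this integral is negative in some equidistant model.*

*All sharpness claims remain true if $M$ and $-M$ are required to have the same law.*

If $\mathbb EM=0$, then $\bar v_p\to m^2$ as $s\to0$, so reconstruction always inverts at high noise. By (ii), the trace can also invert at a single level, although the OOD branch variance always exceeds half its ID value in the mean. Part (iii) shows that no fixed finite set of noise levels works for all mixtures.

Suitable averaging does work. Suppose $s$ is a convex increasing function of $t$ with $s(0)=0$. Then drawing $t$ uniformly from $(0,t_{\max})$ gives a nonincreasing density in $s$. This covers the linear schedule $s=t^2/(1-t)^2$ and the cosine schedule $s=\tan^2(\pi t/2)$. If the condition in (i) holds at $t_{\max}$, reconstruction is inverted at every level used, while the averaged trace is correctly ordered.

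Equidistance cannot be dropped. If the OOD sheet has unequal distances to two ID sheets, some choice of weights makes $\Delta_{\rm tr}(s)$ negative for all small $s$ (Appendix B.4).

### 3.2 Equally spaced sheets: every noise level suffices

Suppose now that the offsets form a regular simplex with side $\omega$, centered at the origin. Then $m^2=\omega^2(L-1)/(2L)$. Put $\zeta=\omega\sqrt s$. We take $\nu$ in the span of the offsets, since an orthogonal displacement does not change the posterior.

**Theorem 2 (Simplex branch dichotomy).** *For every $L\ge2$, the following hold.*

**(i) Reconstruction.** *Let the weights be equal. If $\|\nu\|<m$, then $\Delta_{\rm MSE}$ is negative for small $\zeta$ and positive for large $\zeta$. If $\nu=0$, it has the sign of $\zeta-\zeta_*(L)$ for a single threshold $\zeta_*(L)$, and $\zeta_*(L)\sim2\sqrt{\log L}$ as $L\to\infty$.*

**(ii) Branch variance.** *Assume one of the following:*

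- *(a) the weights are arbitrary and $\nu=0$;*
- *(b) the weights are equal, $\|\nu\|\le m$, and $\nu\notin\{\mu_1,\dots,\mu_L\}$.*

*Then at every noise level the function*
$$D(c)=\mathbb P_q(v>c)-\mathbb P_p(v>c)$$
*is nonnegative and has positive integral over every nondegenerate subinterval of $[0,m^2]$. In particular, $\Delta_{\rm tr}>0$. The region in (b) is exact: with equal weights and $\|\nu\|>m$, we have $\Delta_{\rm tr}<0$ for all small $\zeta$.*

**(iii) Truncated spectrum.** *If $L=2$ and (a) or (b) holds, then $\Delta_K>0$ if and only if $\mathbb P(\lambda_K(C)<\omega^2/4)>0$.*

*In contrast, let $L\ge3$, with equal weights, $\nu=0$, and $W\sim\mathcal N(0,\Sigma)$ satisfying $\lambda_1(\Sigma)<\omega^2/(2L)$. Then for each $1\le K\le L-2$, we have $\Delta_K<0$ for all small $\zeta$.*

Taking $L=2$, equal weights, Gaussian $W$ and $\nu=0$ recovers Theorem 1 of Javid et al. (2026), with its two thresholds replaced by one.

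By averaging, (b) extends to a random OOD offset in the same region. For Gaussian $W$, the matrix $C$ is constant. After exact averaging over the noise draw, every OOD sample in this region then has a larger trace than every ID sample, so the population AUROC is $1$.

Since $\Delta_K=\Delta_{\rm tr}$ for $K\ge r+L-1$, the trace guarantees apply whenever enough eigenvalues are retained. The counterexample in (iii) satisfies the two-sheet cutoff condition, yet both reconstruction and the truncated spectrum invert.

## 4 Related work

**Covariance-based OOD detection.** EigenScore (Shoushtari et al., 2026) uses leading posterior-covariance eigenvalues and motivates them through excess denoising error. SCOPED (Barkley et al., 2026) uses a Jacobian trace. CurlScore (Zhang and Wang, 2026) uses the skew part of a learned Jacobian, which vanishes for Bayes denoisers. The closest ordering result we know is the two-sheet theorem of Javid et al. (2026). We follow their model, their separation into within-sheet and branch terms, and their per-sample interpretation of the score.

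**Gaussian convexity and estimation.** Integrated denoising errors represent mutual information and relative entropy (Guo et al., 2005; Verdú, 2010). In the equidistant model, these identities show that $\frac12\int_0^s\Delta_{\rm tr}$ equals $\mathrm{KL}(p_t\|q_t)-\mathrm{KL}(q_t\|p_t)$, where $p_t,q_t$ are the noisy laws. Nonnegativity of this difference follows from a theorem of Chen (2023): for convex $F$ and Gaussian $G$, the function $\lambda^{-1}\log\mathbb Ee^{\lambda F(G)}$ is convex in $\lambda$. Lemma 1 uses the stochastic-control idea behind that theorem to obtain a strict inequality. The attainable region and the converse in Theorem 1 require the further arguments of Appendix B.

**Spin glasses and symmetrization.** The quantities $m^2-\bar v_p$ and $m^2-\bar v_q$ are the mean overlaps of a planted and an unplanted Gaussian spin glass. Our extremal examples use Derrida's random energy model, whose free energy was established rigorously by Olivieri and Picco (1984). Monotonicity of the unplanted overlap, which we verify directly for the simplex, is equivalent to concavity of the free energy in the squared inverse temperature. Chen, Ho and Issa (2026) prove such concavity under transitive symmetry. The coordinate swaps and determinants in Appendix C are standard tools of majorization and total positivity (Marshall and Olkin, 1979; Karlin, 1968).

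## 5 Limitations and future work

Our results concern the output covariance of a Bayes denoiser for parallel sheets with a common within-sheet law. They do not cover trained networks or intermediate features. The sharpness examples in Theorem 1 use growing dimension and many sheets, so better bounds may hold for fixed $L$. We also do not classify all configurations for which the trace is correctly ordered at every noise level.

## Appendix overview

Appendix A reduces the scores to the offsets. Appendix B proves Theorem 1 and shows that equidistance is needed. Appendix C proves Theorem 2.

## A Reduction to the offsets

Let $Y$ be the projection of $\alpha_tX_t/\beta_t^2$ onto $T^\perp$. Then $Y=sM+\sqrt sG$ under ID and $Y=s\nu+\sqrt sG$ under OOD, where $G$ is standard Gaussian.

The prior and likelihood both factor over $T\oplus T^\perp$. Hence $C$ is independent of $Y$ and has the same law under ID and OOD. The within-sheet terms therefore cancel from $\Delta_{\rm MSE}$ and $\Delta_{\rm tr}$.

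Since the offsets have equal norms, the branch posterior is
$$\rho_k(y)=\pi_ke^{\langle\mu_k,y\rangle-f(y)},\qquad f(y)=\log\sum_k\pi_ke^{\langle\mu_k,y\rangle}.$$
Its mean is $\nabla f$, its covariance is $V=\nabla^2f$, and $v=m^2-\|\nabla f\|^2$. Thus
$$\Delta_{\rm MSE}=\mathbb E\|\nu-\nabla f(s\nu+\sqrt sG)\|^2-\bar v_p .$$

As $s\to0$, the posterior mean tends to $\mathbb EM$. As $s\to\infty$, it tends almost surely to an offset nearest to the clean offset, with ties broken by $G$. Bounded convergence gives
$$\Delta_{\rm MSE}(0+)=\|\nu-\mathbb EM\|^2-m^2+\|\mathbb EM\|^2,\qquad \Delta_{\rm MSE}(\infty)=\min_k\|\nu-\mu_k\|^2. \tag{1}$$

For $\nu=0$, put $Q_p=m^2-\bar v_p$ and $Q_q=m^2-\bar v_q$. These are the ID and OOD means of $\|\nabla f(Y)\|^2$, and
$$\Delta_{\rm MSE}=Q_p+Q_q-m^2,\qquad \Delta_{\rm tr}=Q_p-Q_q. \tag{2}$$
Finally, $F(\sigma)=\mathbb Ef(\sigma G)$ is convex because $f$ is convex. Gaussian integration by parts gives
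$$F'(\sigma)=\sigma\bigl(m^2-Q_q(\sigma^2)\bigr). \tag{3}$$

## B Arbitrary mixtures

### B.1 Comparison along the noise path

**Lemma 1.** *In the equidistant model, $Q_p$ is nondecreasing. Moreover, for every $s>0$,*
$$\int_0^s\bigl(Q_p(u)-Q_q(u)\bigr)\,du>0,\qquad Q_q(s)^2<m^2Q_p(s).$$

*Proof.* Let $Y_u=uM+B^\circ_u$, where $B^\circ$ is an independent Brownian motion. The conditional mean of $M$ given the path up to time $u$ is $\nabla f(Y_u)$. This is a bounded martingale, so its second moment $Q_p(u)$ is nondecreasing.

Set $U_u=\int_0^u\nabla f(Y_{u'})\,du'$ and $B_u=Y_u-U_u$. In the filtration of $Y$, the process $B$ is a continuous martingale with quadratic variation $uI$. It is therefore a Brownian motion. Itô's formula and the martingale property give
$$\mathbb Ef(B_s)=\frac12\int_0^s(m^2-Q_q),\qquad \mathbb Ef(Y_s)=\frac12\int_0^s(m^2+Q_p),\qquad \mathbb E\langle\nabla f(Y_s),U_s\rangle=\int_0^sQ_p .$$
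The formula for $\rho$ shows that
$$\mathrm{KL}\bigl(\rho(Y_s)\,\|\,\rho(B_s)\bigr)=f(B_s)-f(Y_s)+\langle\nabla f(Y_s),U_s\rangle .$$
Consequently,
$$\int_0^s(Q_p-Q_q)=2\,\mathbb E\,\mathrm{KL}\bigl(\rho(Y_s)\,\|\,\rho(B_s)\bigr)\ge0 .$$

Equality would force $\langle\mu_j-\mu_k,U_s\rangle=0$ almost surely for all $j,k$, and hence $\langle M-\mathbb EM,U_s\rangle=0$. However,
$$\mathbb E\langle M-\mathbb EM,U_s\rangle=\int_0^s\mathbb E\|\nabla f(Y_u)-\mathbb EM\|^2\,du>0,$$
because $\nabla f$ is nonconstant and $Y_u$ has a positive density. This proves the first inequality.

For the second, let $\sigma=\sqrt s$. By (3) and the monotonicity of $F'$,
$$xQ_q(x^2)\ge\bigl(\sigma Q_q(s)-m^2(\sigma-x)\bigr)_+,\qquad 0\le x\le\sigma .$$
Since $Q_q\le m^2$, the right side integrates over $[0,\sigma]$ to $sQ_q(s)^2/(2m^2)$. Therefore
$$\frac{sQ_q(s)^2}{m^2}\le\int_0^sQ_q<\int_0^sQ_p\le sQ_p(s).\qquad\square$$

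### B.2 Extremal mixtures

We use the free-energy formula for the random energy model. Let the $g_j$ be independent standard Gaussians, and suppose that $n\to\infty$ with $(\log J)/n\to\kappa^2/2$ for some $\kappa>0$. Then, for each $\sigma>0$,
$$\frac2n\log\Bigl(\frac1J\sum_{j=1}^Je^{\sigma\sqrt n g_j}\Bigr)\longrightarrow\sigma^2-(\sigma-\kappa)_+^2\quad\text{in }L^1. \tag{4}$$
Olivieri and Picco (1984) treat $J$ equal to a power of two. The form above follows by rescaling and monotonicity of the sum in $J$.

**Lemma 2.** *Fix $a\in(0,1)$ and $\kappa,c>0$, and define*
$$H(s)=as-(\sqrt s-\kappa)_+^2,\qquad h=(H-c)_+ .$$
*There are centrally symmetric equidistant models with $m^2=n$ such that, at every $s>0$ with $H(s)\ne c$,*
$$Q_p(s)/n\to a,\qquad Q_q(s)/n\to a-h'(s).$$

*Proof.* Let $\varepsilon=e^{-cn/2}$ and $J=\lceil e^{n\kappa^2/2}\rceil$. We use two groups of offsets. With probability $1-\varepsilon$, take
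$$M=\sqrt{na}\,\xi_0e_0+\sqrt{(1-a)/n}\,\sum_{i=1}^{n^2}\xi_ie_i,$$
where the $\xi_i$ are independent uniform signs. With probability $\varepsilon$, take $M$ uniformly from $\{\pm\sqrt n\,e'_j:j\le J\}$. All the vectors $e_i,e'_j$ are orthonormal, so $\|M\|^2=n$.

*ID inputs.* Revealing the group can only increase the second moment of the posterior mean. With $\delta=s(1-a)/n$, this gives
$$Q_p/n\le\varepsilon+a+(1-a)\,\mathbb E\tanh^2(\delta+\sqrt\delta g_1)=a+o(1).$$
Conversely, the estimator $\sqrt{na}\operatorname{sign}(\langle Y,e_0\rangle)e_0$ has squared error at most
$$n(1-a)+4n\,\mathbb P(g_1>\sqrt{sna})+4n\varepsilon$$
in expectation. This bounds the Bayes error $n-Q_p$, so $Q_p/n\to a$.

*OOD inputs.* We have $e^{f(\sigma G)}=(1-\varepsilon)Z_1+\varepsilon Z_2$, where
$$Z_1=\cosh(\sigma\sqrt{na}\,G_0)\prod_{i=1}^{n^2}\cosh\bigl(\sigma\sqrt{(1-a)/n}\,G_i\bigr),\qquad Z_2=\frac1J\sum_{j=1}^J\cosh(\sigma\sqrt n\,G'_j).$$
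The bounds $0\le\log\cosh x\le|x|$ and $|\log\cosh x-x^2/2|\le x^4/12$ give $\frac2n\log Z_1\to\sigma^2(1-a)$ in $L^1$.

The logarithm of a sum of two positive numbers is within $\log2$ of the larger logarithm. Thus $\frac2n\log Z_2$ has the limit in (4), and
$$\frac2nF(\sigma)\to\max\{\sigma^2(1-a),\ \sigma^2-(\sigma-\kappa)_+^2-c\}=\sigma^2(1-a)+h(\sigma^2).$$
Derivatives of convergent convex functions converge wherever the limit is differentiable. Equation (3) now gives the limit of $Q_q/n$. $\square$

### B.3 Proof of Theorem 1

*One noise level.* Lemma 1 gives $Q_q<m\sqrt{Q_p}$, which is the first bound in (ii). The second follows from $1-\sqrt{1-x}\ge x/2$.

For attainability, fix $s$, $a\in(0,1)$ and $b\in(0,\sqrt a)$. Choose $\kappa=(1-b)\sqrt s$. Then $H(s)=s(a-b^2)>0$ and $H'(s)=a-b$. With $c=H(s)/2$, Lemma 2 gives
$$(Q_p/m^2,\ Q_q/m^2)\to(a,b).$$
Taking closures proves (ii).

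*Reconstruction.* Let $\varphi=(\sqrt5-1)/2$, so that $\varphi^2+\varphi=1$. If $\bar v_p\ge\varphi m^2$, then $Q_p\le\varphi^2m^2$ and $Q_q<\varphi m^2$. Equation (2) gives $\Delta_{\rm MSE}<0$.

If instead $1-a<\varphi$, then $a+\sqrt a>1$. We can choose $b<\sqrt a$ with $a+b>1$. The models above then have $\bar v_p/m^2\to1-a$ and, eventually, $\Delta_{\rm MSE}>0$. The constant is therefore optimal. The claim for large $s$ follows from (1).

*Sufficiency in (iii).* Suppose $w$ has a nonincreasing density. Each nonempty superlevel set of that density at a height $y>0$ is an interval with endpoints $0$ and $s_y<\infty$. Put $s_y=0$ if the set is empty. Since $|\Delta_{\rm tr}|\le m^2$, Fubini's theorem and Lemma 1 give
$$\int\Delta_{\rm tr}\,dw=\int_0^\infty\Bigl(\int_0^{s_y}\Delta_{\rm tr}(s)\,ds\Bigr)dy>0 .$$

*Necessity in (iii).* Suppose that $\int\Delta_{\rm tr}\,dw\ge0$ in every centrally symmetric equidistant model. In Lemma 2, take $a=\kappa=1/2$. Then $H$ is concave, with unique maximum $H(1)=1/4$. For $0<c<1/4$, the function $h$ is a nonzero Lipschitz bump. Its support shrinks to $\{1\}$ as $c\uparrow1/4$.

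Replacing $(\kappa,c)$ by $(\kappa\sqrt\lambda,c\lambda)$ replaces $h(s)$ by $\lambda h(s/\lambda)$. For all but countably many $\lambda>0$, the two endpoints of this bump are not atoms of $w$. For such $\lambda$, Lemma 2 and bounded convergence give
$$\int h'(s/\lambda)\,w(ds)\ge0 .$$

Let $\chi\in C_c^\infty(0,\infty)$ be nonnegative. Multiply by $\chi(\lambda)\lambda^{-2}$ and integrate over $\lambda$. Substituting $u=s/\lambda$ and integrating by parts yields
$$\iint h(u)\,u^{-2}\chi'(s/u)\,du\,w(ds)\ge0 .$$
Divide by $\int h$ and let $c\uparrow1/4$. The normalized inner integral converges uniformly to $\chi'(s)$, so $\int\chi'\,dw\ge0$. Thus the distributional derivative of $w$ is nonpositive on $(0,\infty)$. Equivalently, $w$ has a nonincreasing density. $\square$

### B.4 Why equidistance is needed

In this subsection only, keep $\nu=0$ but allow $\|\mu_1\|\ne\|\mu_2\|$. The posterior is now proportional to $\pi_k\exp(\langle\mu_k,y\rangle-s\|\mu_k\|^2/2)$. Its covariance trace is smooth in $(y,s)$ with bounded derivatives. At $(0,0)$, its gradient in $y$ is $\mathbb E[(M-\mathbb EM)\|M-\mathbb EM\|^2]$. Hence
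$$\lim_{s\downarrow0}\frac{\Delta_{\rm tr}(s)}s=-\bigl\langle\mathbb EM,\ \mathbb E[(M-\mathbb EM)\|M-\mathbb EM\|^2]\bigr\rangle .$$

Suppose first that $\pi_1+\pi_2=1$. With $\delta=\pi_1-\pi_2$ and $\omega=\|\mu_1-\mu_2\|$, this limit equals
$$\tfrac12\omega^2\pi_1\pi_2\,\delta\,\bigl(\|\mu_1\|^2-\|\mu_2\|^2+\delta\omega^2\bigr).$$
It is negative for small $\delta$ of the appropriate sign. By continuity, it stays negative when the remaining sheets receive sufficiently small positive weights.

## C Equally spaced sheets

### C.1 Logit coordinates

Write $\bar e_k=e_k-\mathbf 1/L\in\mathbb R^L$. We may take $\mu_k=(\omega/\sqrt2)\bar e_k$ and $\nu=(\omega/\sqrt2)x$, with $x\perp\mathbf 1$. Let $\tau=\zeta^2/2$.

We now regard $\rho$ as the softmax of a logit vector $z$. Up to a common shift, which does not affect $\rho$, the OOD logits are
$$z=\log\pi+\tau x+\sqrt\tau g,\qquad g\sim\mathcal N(0,I_L).$$
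For ID inputs, replace $x$ by $\bar e_S$, where $S\sim\pi$. The branch variance is $v(z)=\frac{\omega^2}2(1-\|\rho(z)\|^2)$, and its range is $(0,m^2]$.

Let $\psi$ be smooth, nondecreasing, and nonconstant on $[0,m^2]$. Define
$$\Phi(z)=-\psi(v(z)),\qquad u_\tau(h)=\mathbb E\,\Phi(h+\sqrt\tau g),\qquad \eta(z)=\omega^2\psi'(v(z)).$$
These functions are invariant under permutations and common shifts. Also $\eta\ge0$, and $\eta>0$ on a nonempty open set. Differentiation gives
$$\partial_i\Phi=\eta\sum_l\rho_i\rho_l(\rho_i-\rho_l). \tag{5}$$

For $z=h+\sqrt\tau g$ and $\theta=h/\tau$, the density of $z$ has the form
$$(\text{a positive permutation-invariant function of }z)\times\prod_i\rho_i(z)^{\theta_i}. \tag{6}$$
This follows from $e^{\langle\theta,z\rangle}=(\sum_je^{z_j})^{\sum_i\theta_i}\prod_i\rho_i^{\theta_i}$.

### C.2 Two directions of increase

**Lemma 3 (Spreading the logits).** *Let $\tau>0$, and suppose $h$ is not a multiple of $\mathbf 1$. If $\xi_i-\xi_l$ has the sign of $h_i-h_l$ for all $i,l$, then $\langle\xi,\nabla u_\tau(h)\rangle>0$.*

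*Proof.* By (5),
$$\langle\xi,\nabla u_\tau(h)\rangle=\sum_{i<l}(\xi_i-\xi_l)\,\mathbb E[\eta\rho_i\rho_l(\rho_i-\rho_l)].$$
Average the integral defining each expectation over the swap of $z_i$ and $z_l$. By (6), its sign is determined by
$$(\rho_i-\rho_l)\bigl(\rho_i^{\theta_i}\rho_l^{\theta_l}-\rho_l^{\theta_i}\rho_i^{\theta_l}\bigr).$$
Almost everywhere, this has the sign of $h_i-h_l$. $\square$

The second direction preserves the norm of $h$. Consider
$$\Omega=(h_2-h_3)\partial_1+(h_3-h_1)\partial_2+(h_1-h_2)\partial_3 .$$
This linear vector field has a skew-symmetric matrix that annihilates $\mathbf 1$. Its flow therefore consists of rotations fixing $\mathbf 1$.

**Lemma 4 (Rotating toward one sheet).** *Let $\tau>0$. If $h_1=\max_lh_l$ and $h_1>h_2>h_3$, then $\Omega u_\tau(h)>0$.*

*Proof.* For positive $a,b,c$, define the alternating functions
$$E_k(a,b,c)=a^k\log\frac bc+b^k\log\frac ca+c^k\log\frac ab,\qquad
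\Gamma(a,b,c)=\det\begin{pmatrix}a^{\theta_1}&a^{\theta_2}&a^{\theta_3}\\ b^{\theta_1}&b^{\theta_2}&b^{\theta_3}\\ c^{\theta_1}&c^{\theta_2}&c^{\theta_3}\end{pmatrix}.$$
We first establish two facts for $a>b>c>0$.

*Fact 1: both $E_1(a,b,c)/a$ and $\Gamma(a,b,c)/a^{\theta_1}$ are positive and increasing in $a\in(b,\infty)$.*

As functions of $a>0$, they have the forms
$$c_1+(c_2+c_3\log a)/a\qquad\text{and}\qquad c_1+c_2a^{\theta_2-\theta_1}+c_3a^{\theta_3-\theta_1},$$
with $c_1>0$ in each case. Each vanishes at $a=c$ and $a=b$, and each derivative has at most one positive zero. By Rolle's theorem, that zero lies in $(c,b)$. Both functions are therefore monotone on $(b,\infty)$, where they go from $0$ to $c_1$.

*Fact 2: $E_2(a,b,c)>aE_1(a,b,c)$.*

The difference equals $b(a-b)\log(a/c)-c(a-c)\log(a/b)$. It is positive because $b>c$ and the logarithmic mean $(a-y)/\log(a/y)$ increases with $y$.

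Rotations commute with Gaussian averaging. Using (5) and $z_i-z_j=\log(\rho_i/\rho_j)$, we obtain
$$\Omega u_\tau(h)=\sum_{l=1}^L\mathbb E\bigl[\eta\,\rho_l\,(E_2-\rho_lE_1)(\rho_1,\rho_2,\rho_3)\bigr]. \tag{7}$$

*Terms with $l\le3$.* The sum of their integrands is alternating in the first three coordinates. Average over permutations of these coordinates, and let $a>b>c$ be their posterior values. By (6), the resulting integrand is a positive multiple of
$$\eta\,\Gamma(a,b,c)\sum_{y\in\{a,b,c\}}y\,(E_2-yE_1)(a,b,c).$$
By Facts 1 and 2, its integral is strictly positive.

*Terms with $l\ge4$.* Average over permutations of the coordinates $1,2,3,l$. Let $a_1>a_2>a_3>a_4$ be their posterior values, and let $A_j$ be the decreasing triple obtained by omitting $a_j$. The resulting integrand is a positive multiple of
$$\eta\sum_{j=1}^4a_j^{1+\theta_l}\,\Gamma(A_j)\,(E_2-a_jE_1)(A_j).$$
The summands with $j=3,4$ are positive. By Fact 2, those with $j=1,2$ add up to at least
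$$(a_1-a_2)(a_1a_2)^{1+\theta_l}\bigl(R(a_1)-R(a_2)\bigr),$$
where
$$R(y)=\frac{\Gamma(y,a_3,a_4)}{y^{\theta_1}}\cdot\frac{E_1(y,a_3,a_4)}{y}\cdot y^{\theta_1-\theta_l}.$$
Fact 1 and $\theta_1\ge\theta_l$ show that $R$ increases on $(a_3,\infty)$. Every term of (7) with $l\ge4$ is therefore nonnegative. $\square$

### C.3 Proof of Theorem 2(ii)

We first show that $\mathbb E_q\psi(v)>\mathbb E_p\psi(v)$ in each case.

*Case (a).* Let $z_y=\log\pi+ye_S+B^\circ_y$ for $0\le y\le\tau$, where $B^\circ$ is an independent Brownian motion. The posterior of $S$ given the path up to time $y$ is $\rho(z_y)$. As in Lemma 1, $dz_y=\rho(z_y)\,dy+dB_y$ for a Brownian motion $B$. Itô's formula applied to $u_{\tau-y}(z_y)$ gives
$$\mathbb E_q\psi(v)-\mathbb E_p\psi(v)=\mathbb E\Phi(z_\tau)-u_\tau(\log\pi)=\int_0^\tau\mathbb E\bigl\langle\rho(z_y),\nabla u_{\tau-y}(z_y)\bigr\rangle\,dy .$$
The coordinates of $\rho(z)$ are ordered like those of $z$, so Lemma 3 makes this positive.

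*Case (b).* Let $h$ maximize $u_\tau$ on the ball $\{h\perp\mathbf 1:\|h\|\le\tau\|\bar e_1\|\}$. Lemma 3 with $\xi=h$ shows that $u_\tau$ strictly increases along rays. Hence $h$ lies on the boundary.

Relabel so that $h_1$ is largest. If the other coordinates are not all equal, relabel them so that $h_2>h_3$. The flow of $\Omega$ then initially increases $h_1$, decreases $h_2$, and fixes the coordinates beyond the third. The hypotheses of Lemma 4 hold for all small positive flow times. Thus $u_\tau$ strictly increases along the boundary, contradicting maximality.

It follows that $h=\tau\bar e_1$. By symmetry, the maximizers are exactly the points $\tau\bar e_k$. Under (b), this gives
$$\mathbb E_q\psi(v)-\mathbb E_p\psi(v)=u_\tau(\tau\bar e_1)-u_\tau(\tau x)>0 .$$

*Stochastic dominance.* In both cases, we have proved $\int_0^{m^2}\psi'(c)D(c)\,dc>0$ for every admissible $\psi$. Choose $\psi'$ supported in an arbitrary subinterval. Since $D$ is right-continuous, it follows that $D\ge0$ and that its integral over each subinterval is positive.

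*Outside the ball.* Take equal weights and $\psi(v)=v$. By symmetry, $\nabla u_\tau(0)=0$, and the Hessian at $0$ is $\gamma_\tau I$ on $\mathbf 1^\perp$ for a scalar $\gamma_\tau$. On that subspace, $\|\rho(z)\|^2=1/L+\|z\|^2/L^2+O(\|z\|^3)$. Hence $\gamma_\tau\to\omega^2/L^2$ as $\tau\to0$. The third derivatives of $u_\tau$ are uniformly bounded, so
$$\Delta_{\rm tr}=\tfrac12\gamma_\tau\tau^2\bigl(\|\bar e_1\|^2-\|x\|^2\bigr)+O(\tau^3).$$
This is negative for small $\tau$ when $\|\nu\|>m$. If $\nu$ is one of the $\mu_k$, symmetry gives $\Delta_{\rm tr}=0$. $\square$

### C.4 Proof of Theorem 2(i)

The claims for $\|\nu\|<m$ follow from (1). Now let $\nu=0$.

*Uniqueness.* Equation (5), with $\psi(v)=v$, gives
$$\langle z,\nabla v(z)\rangle=-\omega^2\sum_{i<l}(z_i-z_l)\rho_i\rho_l(\rho_i-\rho_l)<0$$
unless $z$ is a multiple of $\mathbf 1$. Thus $v(\sqrt\tau g)$ almost surely decreases strictly with $\tau$, and $Q_q$ strictly increases.

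By Lemma 1, (1) and (2), the continuous function $\Delta_{\rm MSE}/m^2$ increases strictly from $-1$ to $1$. It depends only on $L$ and $\zeta$, so it has a unique zero $\zeta_*(L)$.

*Asymptotics.* Choose the scale $\omega^2/2=n=2\log L$, so that $\tau=sn$. Equation (4) with $\kappa=1$ gives $\frac2nF(\sigma)\to\sigma^2-(\sigma-1)_+^2$. Convexity and (3) then yield
$$Q_q/n\to(1-s^{-1/2})_+ .$$

For ID inputs,
$$Q_p=\mathbb E\langle M,\nabla f(Y)\rangle=n\bigl(\mathbb E\rho_1(\tau e_1+\sqrt\tau g)-1/L\bigr).$$
Applying (4) to the other $L-1$ logits shows that, in probability,
$$\frac2n\log\frac{1-\rho_1}{\rho_1}\to1-s-(\sqrt s-1)_+^2 .$$
Hence $Q_p/n$ tends to $0$ for $s<1$ and to $1$ for $s>1$. By (2), $\Delta_{\rm MSE}/n$ tends to $-1$ in the first case and to $1-s^{-1/2}>0$ in the second. Since $\zeta^2=4s\log L$, we obtain $\zeta_*(L)\sim2\sqrt{\log L}$. $\square$

### C.5 Proof of Theorem 2(iii)

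*Two sheets.* The matrix $V$ has rank one, and its range is orthogonal to that of $C$. As in Javid et al. (2026),
$$\mathcal S_K(C+V)=\mathcal S_K(C)+(v-\lambda_K(C))_+ .$$
Since $C$ is independent of $v$ and has the same law under ID and OOD,
$$\Delta_K=\mathbb E\int_{\lambda_K(C)}^\infty D(c)\,dc .$$
Here $m^2=\omega^2/4$, and $D$ vanishes above this value. The claim follows from (ii).

*Three or more sheets.* Let $\Pi$ be the projection onto $\mathbf 1^\perp$. For $z\perp\mathbf 1$,
$$V(z)=\frac{\omega^2}2\bigl(\operatorname{diag}\rho-\rho\rho^\top\bigr)=\frac{\omega^2}{2L}\bigl(\Pi+\Pi\operatorname{diag}(z)\Pi\bigr)+O(\|z\|^2).$$

Let $\Theta(z)$ be the sum of the $K$ largest eigenvalues of $\Pi\operatorname{diag}(z)\Pi$ on $\mathbf 1^\perp$. This matrix has diagonal entries $(1-2/L)z_i$. It is therefore traceless, and it is nonzero whenever $z\ne0$. Since $1\le K\le L-2$, we have $\Theta(z)>0$ for $z\ne0$.

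For Gaussian $W$, the matrix $C$ is deterministic and $C\preceq\Sigma$. For $z$ near zero, the $K$ largest eigenvalues of $C+V(z)$ therefore all come from $V(z)$. Hence
$$\mathcal S_K(C+V(z))=\frac{\omega^2}{2L}\bigl(K+\Theta(z)\bigr)+O(\|z\|^2).$$
The left side is bounded and $\Theta(z)=O(\|z\|)$, so this estimate holds uniformly over all $z\perp\mathbf 1$ and all noise levels.

Now let $g$ be standard Gaussian on $\mathbf 1^\perp$. At $z=\sqrt\tau g$, the ID-to-OOD likelihood ratio is
$$\ell=e^{-\tau(L-1)/(2L)}\frac1L\sum_ke^{\sqrt\tau g_k}=1+\frac{\tau}{2L}\bigl(\|g\|^2-(L-1)\bigr)+O_{L^2}(\tau^{3/2}).$$
Because $\Theta$ is positively homogeneous of degree one, radial integration gives $\mathbb E[(\|g\|^2-(L-1))\Theta(g)]=\mathbb E\Theta(g)>0$. Using $\mathbb E\ell=1$, we conclude that
$$\Delta_K=-\mathbb E\bigl[(\ell-1)\,\mathcal S_K(C+V(\sqrt\tau g))\bigr]=-\frac{\omega^2\,\mathbb E\Theta(g)}{4L^2}\,\tau^{3/2}+O(\tau^2).$$
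This is negative for all sufficiently small $\tau$. $\square$
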